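\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sco}{\operatorname{sc}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\hel}{\operatorname{hel}}

\title{Beyond Subsampling for Two-Party Agnostic Density Estimation\\ and Regression via Correlated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

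\begin{document}
\maketitle

\begin{abstract}
When a dataset is split arbitrarily between two parties, how much must they communicate to fit a model whose loss is within $\eps$ of the best in a class $\Hc$? For the logarithmic and square losses, the standard solution is to send a random subsample. This takes on the order of $\log|\Hc|/\eps$ examples, which is optimal for learning from independent examples.

We show that the optimal dependence on the accuracy is $1/\sqrt\eps$. For density estimation under the logarithmic loss, we give a protocol with $\tilde O(\log|\Hc|/\sqrt\eps)$ bits of communication. It works for every finite class on a finite domain and makes no assumption on the data. The same bound holds for least-squares regression when the features are public and the labels are split. For both problems we prove a lower bound that matches in $\log|\Hc|$ and $\eps$ simultaneously, up to logarithmic factors. Deterministic protocols and proper protocols cannot improve on $1/\eps$.
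\end{abstract}

\section{Introduction}

Training data is often held at separate sites whose datasets look very different, so that a model fitted at one site says little about the best model for the pooled data. Communication is then a basic resource for learning. Its study for arbitrarily partitioned data was developed in~\cite{BBFM12,DPSV12}, where boosting is used to solve realizable classification with communication logarithmic in $1/\eps$. Logarithmic dependence is also possible for convex optimization in fixed dimension~\cite{TL87}.

The \emph{agnostic} problem over a general class $\Hc$ is harder. Here the parties must match the loss of the best member of $\Hc$ up to $\eps$, with neither realizability nor convexity to help them. For the zero-one loss, Kane, Livni, Moran and Yehudayoff~\cite{KLMY19} proved a lower bound of $\tilde\Omega(1/\eps)$ and an upper bound of $\tilde O_d(\eps^{-2+2/(d+1)})$ in VC dimension $d$. They left the correct dependence on $\eps$ open; see also~\cite{FMM22}.

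We consider the same question for the two other standard losses, the logarithmic loss and the square loss. For both, aggregation of a finite class attains excess risk $O(\log|\Hc|/m)$ from $m$ independent examples, and this rate is minimax optimal~\cite{Yan00,Tsy03,Aud07,JRT08}. Sending $O(\log|\Hc|/\eps)$ examples is therefore enough. To our knowledge, no better protocol was known for general classes. Work on distributed density estimation, such as~\cite{DGL17}, concerns machines that sample from one common distribution. The recent protocol of~\cite{GMR25} saves quadratically over sampling, but it estimates a single expectation. We determine how far below the sampling bound two parties can go.

\medskip
\noindent\textbf{Our Contribution.}
We find the communication complexity of both problems up to logarithmic factors.

\begin{theorem}[Informal]\label{thm:informal}
Two parties can agnostically learn any finite class $\Hc$ of distributions on a finite set $\X$, to excess logarithmic loss $\eps$, with $\tilde O(\log|\Hc|/\sqrt\eps)$ bits of communication. The same holds for least-squares regression with public features. For both problems, $\tilde\Omega(\log|\Hc|/\sqrt\eps)$ bits are necessary in the worst case.
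\end{theorem}

The tildes hide powers of $\log(1/\eps)$ and, in the upper bound for density estimation, of $\log|\X|$. The precise statements are Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}. Our protocols are randomized and improper, meaning that the output need not lie in $\Hc$. Proposition~\ref{prop:necessary} shows that both features are needed.

On the technical side, one party, Alice, draws a randomized summary of her data with about $1/\eps$ entries. The other party, Bob, forecasts this summary by supposing that their current model fits the pooled data perfectly. With correlated sampling, Alice pays only for the error of his forecast. The main observation is that the same log-likelihood ratio that measures this cost also lower-bounds the improvement available to the model. So after about $1/\sqrt\eps$ bits, either the whole summary has arrived, or the parties have improved the model by about $\eps$ without it.

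The summary is generated by multiplicative weights with the exponential mechanism, as in~\cite{MT07,HLM12}. It is sent using the sampling protocol of Braverman and Rao~\cite{BR14}, and our accounting is related to the regret analysis of online gradient descent~\cite{Zin03}. The lower bound adapts the gap-$\ell_\infty$ argument of~\cite{BJKS04}. Price and Woodruff~\cite{PW11} balanced such instances against noise to obtain a $1/\sqrt\eps$ lower bound for $\ell_1$ sparse recovery.

\section{Preliminaries}

\noindent\textbf{Notation.}
For $\mu,g\in\mathbb R^\X$ we write $\mu(g)=\sum_x\mu(x)g(x)$ and $\mu(\X)=\sum_x\mu(x)$. Other operations on vectors are coordinatewise. Let $\ln_+t=\max\{\ln t,0\}$. For $p\ge0$ and $u>0$, not necessarily normalized, set
\[
\KL(p\|u)=\sum_x\Bigl(p(x)\ln\frac{p(x)}{u(x)}-p(x)+u(x)\Bigr)\ge0 .
\]

\noindent\textbf{Two-party agnostic learning.}
Alice and Bob hold arbitrary samples $S_A$ and $S_B$, whose concatenation $S$ has size $n$. Both know $n$; otherwise they first spend $O(\log n)$ bits to learn it. They share randomness, and local computation is free. We study two problems.

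In \emph{density estimation}, examples lie in a finite set $\X$, models are distributions $Q$ on $\X$, and
\[
\loss(Q)=\frac1n\sum_{x\in S}\ln\frac1{Q(x)} .
\]
In \emph{regression with public features}, examples lie in $\X\times[0,1]$, models are functions $f:\X\to[0,1]$, and
\[
\loss(f)=\frac1n\sum_{(x,y)\in S}(f(x)-y)^2 .
\]
In the second problem both parties know the empirical distribution $w$ of the features in $S$.

\begin{definition}
A protocol \emph{$\eps$-learns} a class $\Hc$ of models if, on every input and with probability at least $2/3$, both parties output the same model and its loss is at most $\min_{h\in\Hc}\loss(h)+\eps$. Its cost is the worst-case number of bits exchanged.
\end{definition}

\noindent\textbf{Correlated sampling.}
We use the following form of the Braverman--Rao sampling theorem.

\begin{lemma}[\cite{BR14}]\label{lem:BR}
There is an absolute constant $C_0$ with the following property. Let $\lambda\ge1$. Suppose a sender knows a distribution $\mu$ on a finite set $\Omega$, and a receiver knows a distribution $\mu'$ on $\Omega$, which we call the forecast. There is a protocol in which the sender obtains $\omega\sim\mu$ and, with probability at least $1-e^{-\lambda}$, the receiver obtains the same $\omega$ and the number of bits exchanged is at most
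\[
C_0\Bigl(\lambda+\min\Bigl\{\ln_+\frac{\mu(\omega)}{\mu'(\omega)},\ \ln|\Omega|\Bigr\}\Bigr).
\]
\end{lemma}

The second term of the minimum comes from running their protocol with the average of $\mu'$ and the uniform distribution in place of $\mu'$.

\section{Learning beyond the Subsampling Bound}

\subsection{A general improvement guarantee}

We first state a result on improving an abstract objective, and then specialize it to the two losses. The parties share a finite family of \emph{tests} $\Phi\subset[-1,1]^\X$, numbers $\delta\in(0,1)$ and $M\ge1$, and a positive vector $u_1\in\mathbb R^\X$. They also share a set of \emph{states}, an initial state $s_0$, and a rule giving a new state $s\oplus d$ for each state $s$ and each $d\in[-\frac12,\frac12]^\X$.

Alice knows a vector $p\ge0$. For every state $s$, Bob knows a vector $p_s\in\mathbb R^\X$, which serves as his guess for $p$. There is a real \emph{gain} function $\Gamma$ on states with $\Gamma(s_0)=0$, and a vector $W\ge p$. Neither party needs to know $\Gamma$ or $W$. We assume:
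\begin{enumerate}[label=\textbf{(A.\arabic*)}]
\item\label{A1} $\KL(p\|u_1)\le M$.
\item\label{A2} $W(\phi^2)\le\delta$ for every $\phi\in\Phi$.
\item\label{A3} $\Gamma(s\oplus d)-\Gamma(s)\ge(p-p_s)(d)-W(d^2)$ for all $s$ and $d$.
\end{enumerate}
Thus the error $p-p_s$ of Bob's guess acts as a gradient of the gain. The last condition says that some test is a useful direction, although neither party may know which one.
\begin{enumerate}[label=\textbf{(B.\arabic*)}]
\item\label{B1} $(p-p_{s_0})(\phi)\ge30\delta$ for some $\phi\in\Phi$.
\end{enumerate}

\begin{theorem}[General improvement bound]\label{thm:general}
Assume \ref{A1}--\ref{A3}. Let $\gamma\in(0,1)$, $T=\lfloor M/\delta\rfloor+1$ and $\lambda=\ln(9T/\gamma)$. There is a protocol of cost
\[
O\bigl(\lambda(\lambda+\ln|\Phi|)\sqrt{T}\bigr)
\]
such that, with probability at least $1-\gamma$, the parties output the same state $s$, and $\Gamma(s)\ge\delta$ if \ref{B1} holds.
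\end{theorem}

\begin{proof}
Let $\Gc=\{\phi,\,-\phi,\,-\phi^2/2:\phi\in\Phi\}$. Every $g\in\Gc$ has $|g|\le1$ and $W(g^2)\le\delta$. Set
\[
K=\lambda+\ln|\Gc|,\quad \beta=\frac K\delta,\quad \eta=\frac1{4\sqrt T},\quad
\ell=\max\Bigl\{1,\Bigl\lfloor\frac{\sqrt T}{8K}\Bigr\rfloor\Bigr\},\quad J=\Bigl\lceil\frac T\ell\Bigr\rceil .
\]
Since $\sqrt T/(16K)\le\ell\le T$, we have
\begin{equation}\label{eq:J}
J\le T,\qquad J\ell\le2T,\qquad J\le32K\sqrt T .
\end{equation}

\emph{The protocol.}
Alice's summary is a sequence $g_1,\dots,g_{J\ell}\in\Gc$. It defines vectors $u_{t+1}=u_te^{g_t}$. Given $g_1,\dots,g_{t-1}$, the entry $g_t$ has the law
\[
q_t(g)\propto\exp(\beta\sco_t(g)),\qquad \sco_t(g)=(p-u_t)(g)-u_t(g^2).
\]
Time is divided into $J$ blocks of length $\ell$. The parties keep a state $s$, initially $s_0$, which is constant within a block. Let $q'_t$ be defined like $q_t$, with $p_s$ in place of $p$. Bob can compute $q_t'$ from $g_1,\dots,g_{t-1}$. Each block has four steps, in which sums and products range over the times in the block.
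\begin{enumerate}
\item Alice sends $(g_t)_t\sim\prod_tq_t(g_t)$ by one call to Lemma~\ref{lem:BR}. Bob's forecast is $\prod_tq'_t(g_t)$.
\item Now the distributions $q_t,q_t'$ in the block are fixed. Bob sends $(g'_t)_t\sim\prod_tq'_t(g_t')$ by one call to Lemma~\ref{lem:BR}. Alice's forecast is $\prod_tq_t(g_t')$.
\item Both replace $s$ by $s\oplus\eta G$, where $G=\sum_t(g_t-g'_t)$. This is allowed because $|\eta G|\le2\eta\ell\le\frac12$.
\item If more than $202\,C_0\lambda K\sqrt T$ bits have been exchanged in total, they stop and output $s$.
\end{enumerate}
If they never stop in step 4, Alice announces a time $\tau\le T$ with $\max_g\sco_\tau(g)\le2\delta$. Bob announces a test $\hat\phi\in\Phi$ maximizing $(u_\tau-p_{s_0})(\phi)$, and they output $s_0\oplus\hat\phi/2$.

\emph{The good event.}
Consider the ideal execution, in which every receiver is handed the sender's sample and all $J$ blocks are run. If all calls to Lemma~\ref{lem:BR} succeed, the real execution agrees with it until stopping. The $2J$ calls fail with total probability at most $2Je^{-\lambda}$. At each time $t$, except with probability $|\Gc|e^{-\beta\delta}=e^{-\lambda}$,
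\begin{equation}\label{eq:select}
\sco_t(g_t)\ge\max_g\sco_t(g)-\delta .
\end{equation}
Fix a block, condition on the earlier blocks, and define
\[
R=\sum_t\ln\frac{q_t(g_t)}{q'_t(g_t)},\qquad
R'=\sum_t\ln\frac{q'_t(g'_t)}{q_t(g'_t)},\qquad Z=R+R'+2\lambda .
\]
Since $\E e^{-R}=\E e^{-R'}=1$, Markov's inequality shows that, except with probability $2e^{-\lambda}$,
\begin{equation}\label{eq:LLR}
R\ge-\lambda,\qquad R'\ge-\lambda .
\end{equation}
Reweighting the law of the block by $e^{-R'}$ gives the law $\prod_tq_t(g_t)q_t(g'_t)$. Under this law the vectors $\sqrt W(g_t-g'_t)$ are martingale differences of Euclidean norm at most $2\sqrt\delta$. Lemma~\ref{lem:pinelis} therefore gives, under the original law,
\[
\E\exp\Bigl(\frac{W(G^2)}{16\ell\delta}-R'\Bigr)\le3 .
\]
Hence, except with probability $3e^{-\lambda}$,
\begin{equation}\label{eq:norm}
W(G^2)\le16\ell\delta(R'+\lambda).
\end{equation}
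By \eqref{eq:J}, all these failure probabilities sum to at most $9Te^{-\lambda}=\gamma$. From now on assume that no failure occurs.

\emph{Case 1: the parties stop in step 4.}
By \eqref{eq:LLR}, the positive parts of $R$ and $R'$ sum to at most $Z$. So a block costs at most $C_0(Z+2\lambda)$ bits.

The same quantity $Z$ controls the gain. Indeed, $\ln(q_t(g)/q'_t(g))$ equals $\beta(p-p_s)(g)$ plus a term independent of $g$. That term cancels in $R+R'$, so
\begin{equation}\label{eq:identity}
\beta\,(p-p_s)(G)=R+R'=Z-2\lambda .
\end{equation}
If $\ell>1$, then $\ell\le\sqrt T/(8K)$, and \eqref{eq:LLR} and \eqref{eq:norm} give $\eta^2W(G^2)\le16\eta^2\ell\delta Z\le\eta Z/(2\beta)$. If $\ell=1$, then $\eta^2W(G^2)\le4\eta^2\delta=\delta/(4T)$. Since $Z\ge0$, in either case \ref{A3} and \eqref{eq:identity} give
\[
\Gamma(s\oplus\eta G)-\Gamma(s)\ge\frac{\eta}{2\beta}(Z-4\lambda)-\frac{\delta}{4T}.
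\]
Now sum over the blocks that were run. The stopping rule and \eqref{eq:J} imply
\[
\sum Z\ge202\lambda K\sqrt T-2\lambda J\ge138\lambda K\sqrt T,
\qquad\text{so}\qquad
\sum(Z-4\lambda)\ge10K\sqrt T .
\]
As $\eta/(2\beta)=\delta/(8K\sqrt T)$, the output has gain at least $\frac{10}8\delta-\frac14\delta=\delta$.

\emph{Case 2: they never stop in step 4.}
Because $e^g\le1+g+g^2$ for $|g|\le1$,
\[
\KL(p\|u_{t+1})=\KL(p\|u_t)-p(g_t)+u_t(e^{g_t}-1)\le\KL(p\|u_t)-\sco_t(g_t).
\]
If $\max_g\sco_t(g)>2\delta$ for all $t\le T$, then \ref{A1} and \eqref{eq:select} would give $\KL(p\|u_{T+1})\le M-T\delta<0$. So the time $\tau$ exists. Write $u=u_\tau$ and fix $\phi\in\Phi$. The bound on the score of $-\phi^2/2$ reads
\[
\tfrac12u(\phi^2)-\tfrac12p(\phi^2)-\tfrac14u(\phi^4)\le2\delta .
\]
Since $\phi^4\le\phi^2$ and $p(\phi^2)\le W(\phi^2)\le\delta$, we get $u(\phi^2)\le10\delta$. The bounds on the scores of $\pm\phi$ then give $|(p-u)(\phi)|\le12\delta$. Under \ref{B1}, Bob's choice thus satisfies $(p-p_{s_0})(\hat\phi)\ge30\delta-24\delta=6\delta$. By \ref{A2} and \ref{A3}, the output has gain at least $3\delta-\delta/4\ge\delta$.

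\emph{Cost.}
By the second bound in Lemma~\ref{lem:BR}, the last block that is run costs at most $2C_0(\lambda+\ell\ln|\Gc|)\le2C_0K\sqrt T$ bits. Step 4 bounds the cost of the earlier blocks, and the final announcements take $O(K)$ bits. The total is $O(\lambda K\sqrt T)$. The parties abort if this bound is exceeded, which can happen only after a failure.
\end{proof}

\subsection{Density estimation and regression}

We now derive the upper bounds in Theorem~\ref{thm:informal}.

\begin{corollary}[Communication for the two losses]\label{cor:main}
Let $\Hc$ be a finite class, $L=\ln|\Hc|$ and $\eps\in(0,\frac12]$.
\begin{enumerate}[label=(\roman*)]
\item In density estimation, $\Hc$ can be $\eps$-learned with $O\bigl(\Lambda^2\lambda(L+\lambda)/\sqrt\eps\bigr)$ bits, where $\Lambda=O(\log(|\X|/\eps))$ and $\lambda=O(\log(\Lambda/\eps))$.
\item In regression with public features, $\Hc$ can be $\eps$-learned with $O\bigl(\lambda(L+\lambda)/\sqrt\eps\bigr)$ bits, where $\lambda=O(\log(1/\eps))$.
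\end{enumerate}
\end{corollary}

\begin{proof}[Proof of (i)]
\emph{Smoothing.}
Let $\zeta=(\eps/(10|\X|))^2$ and $\Lambda=\ln(2/\zeta)\ge2$. Let $P_A(x)$ be the number of copies of $x$ in $S_A$ divided by $n$. Define $P_B(x)$ in the same way from $S_B$, and then add $\zeta$ to it. Put $P=P_A+P_B$. For positive, unnormalized $Q$, define
\[
F(Q)=Q(\X)-P(\ln Q).
\]
This is a sum of convex functions of single coordinates, minimized at $Q=P\in[\zeta,2]^\X$. Hence $F\ge0$, and clipping $Q$ to the box $[\zeta,2]^\X$ does not increase $F$. For $Q$ in the box and $h\in\Hc$, using $\ln Q(\X)\le Q(\X)-1$,
\[
\loss\bigl(Q/Q(\X)\bigr)\le F(Q)-1+\zeta|\X|,\qquad
F(h+\zeta)\le\loss(h)+1+\zeta|\X|(1+\Lambda).
\]
We have $\zeta|\X|(2+\Lambda)=\frac{\eps}{10}\sqrt\zeta\,(2+\Lambda)\le\eps/2$. It therefore suffices to agree on a $Q$ in the box whose \emph{gap}, defined as $F(Q)-\min_hF(h+\zeta)$, is at most $\eps/2$.

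\emph{One step.}
Suppose the parties share $Q$ in the box and a number $\Delta\in(0,\Lambda]$. Set $\delta=\Delta/(3600\Lambda)$. We describe a step that never increases $F$, and that decreases it by at least $\delta/5$ if the gap is at least $\Delta$.

For $h\in\Hc$ let $z_h=\ln((h+\zeta)/Q)$ and $\psi_h=z_h/\Lambda\in[-1,1]^\X$. The tests are
\[
\phi_h=a_h\psi_h,\qquad a_h=\min\Bigl\{1,\sqrt{\delta/(8Q(\psi_h^2))}\Bigr\},
\]
so that $Q(\phi_h^2)\le\delta/8$. We have
\[
F(Q)-F(h+\zeta)=(P-Q)(z_h)-Q(e^{z_h}-1-z_h),
\]
and $e^z-1-z\ge z^2/(2+|z|)\ge z^2/(2\Lambda)$ for $|z|\le\Lambda$. So if the gap is at least $\Delta$, some $h$ satisfies
\begin{equation}\label{eq:direction}
(P-Q)(\psi_h)\ge3600\,\delta+\tfrac12Q(\psi_h^2).
\end{equation}
This implies $(P-Q)(\phi_h)\ge30\delta$. That is immediate if $a_h=1$. Otherwise the AM--GM inequality gives $(P-Q)(\phi_h)\ge2a_h\sqrt{1800\,\delta\,Q(\psi_h^2)}=30\delta$.

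First, Alice checks whether $P_A(\phi_h^2)>\delta/2$ for some $h$, and Bob does the same with $P_B$. If either finds such an $h$, it is announced and the candidate is $Q'=Q(1+\phi_h^2)$. Then
\[
F(Q)-F(Q')=P\bigl(\ln(1+\phi_h^2)\bigr)-Q(\phi_h^2)\ge\tfrac{\ln2}2\delta-\tfrac18\delta\ge\delta/5 .
\]
Otherwise they apply Theorem~\ref{thm:general}, where the states are positive vectors and
\[
s_0=Q,\quad s\oplus d=s(1+d),\quad \Gamma(s)=F(Q)-F(s),\quad p=P_A,\quad p_s=s-P_B,\quad W=P .
\]
Assumption \ref{A1} holds with $u_1$ uniform and $M=1+\ln|\X|\le\Lambda$. The checks just made give \ref{A2}. Assumption \ref{A3} follows from $\ln(1+d)\ge d-d^2$ for $|d|\le\frac12$. We showed above that \ref{B1} holds if the gap is at least $\Delta$. The candidate $Q'$ is the state returned.

Finally, the parties clip $Q'$ to the box. Alice sends $P_A(\ln(Q'/Q))$ to within $\delta/10$, and Bob accepts $Q'$ if his resulting estimate of $F(Q)-F(Q')$ is at least $\delta/10$. Otherwise they keep $Q$. An accepted candidate is no worse than $Q$, and a candidate that is better by $\delta/5$ is accepted.

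\emph{Iteration.}
Start from the uniform distribution, whose gap is at most $1+2\ln|\X|\le2\Lambda$. For $\Delta=\Lambda,\Lambda/2,\dots$, down to the first value at most $\eps/2$, perform $\lceil18000\Lambda\rceil$ steps. Since $\delta/5=\Delta/(18000\Lambda)$, these steps take a gap of at most $2\Delta$ to a gap of at most $\Delta$.

There are $O(\Lambda\log(\Lambda/\eps))$ steps in all. Choose $\gamma$ to be one third of the reciprocal of this number. A step at level $\Delta$ then costs $O(\lambda(L+\lambda)\Lambda/\sqrt\Delta)$ bits with $\lambda=O(\log(\Lambda/\eps))$. Summing the geometric series proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Restrict $\X$ to the support of $w$. Let $P_A(x)$ be the sum of Alice's labels at $x$ divided by $n$, define $P_B$ likewise, and put $P=P_A+P_B\le w$. Extend the loss to real-valued $f$ and let $F=\loss/2$. Then
\begin{equation}\label{eq:square}
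F(f)-F(f+d)=(P-wf)(d)-\tfrac12w(d^2),
\end{equation}
and clipping $f$ to $[0,1]$ does not increase $F$.

Take $\Lambda=1$ and $\delta=\Delta/3600$. Given the current $f\in[0,1]^\X$, let $\psi_h=h-f$, and define $\phi_h$ as before with $w$ in place of $Q$. If $F(f)-F(h)\ge\Delta$, then \eqref{eq:square} gives $(P-wf)(\psi_h)\ge3600\delta+\frac12w(\psi_h^2)$. As after \eqref{eq:direction}, it follows that $(P-wf)(\phi_h)\ge30\delta$. Apply Theorem~\ref{thm:general} with
\[
s_0=f,\quad s\oplus d=s+d,\quad \Gamma(s)=F(f)-F(s),\quad p=P_A,\quad p_s=ws-P_B,\quad W=u_1=w .
\]
Since $p\le w$, \ref{A1} holds with $M=1$. The scaling of the tests gives \ref{A2}, and \eqref{eq:square} gives \ref{A3}. Clipping, acceptance and iteration are as in (i), starting from $f=0$. To test a candidate $f'$, Alice now sends $P_A(f'-f)$.
\end{proof}

\paragraph{Discussion of the assumptions.}

\begin{remark}[Infinite classes]
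In density estimation it is enough to have a finite class $\Hc'$ such that every $h\in\Hc$ satisfies $h\le e^{\eps}h'$ for some $h'\in\Hc'$. Running the protocol on $\Hc'$ then $2\eps$-learns $\Hc$. For mixtures of $k$ product distributions on $\{0,1\}^d$, rounding the parameters gives $\ln|\Hc'|=O(kd\log(kd/\eps))$.
\end{remark}

\begin{remark}[Conditional models]
Part (i) also covers probabilistic classifiers $h(y\mid x)$ with finitely many labels, under the cross-entropy loss and with public features. Apply it to the joint distributions $w(x)h(y\mid x)$ and output the conditional distribution of the result. The excess loss does not increase, because $w$ minimizes the logarithmic loss of the feature marginal.
\end{remark}

\section{Lower Bounds}

The dependence on $L$ and $\eps$ in Corollary~\ref{cor:main} is optimal up to logarithmic factors.

\begin{theorem}[Matching lower bound]\label{thm:lower}
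Let $\eps>0$ be smaller than a suitable absolute constant, and let $k\ge400$ be an integer. For each of the two problems there is a class with $\ln|\Hc|=O(k\log(1/\eps))$, on a domain of size $O(k/\eps)$, that requires $\Omega(k/\sqrt\eps)$ bits to $\eps$-learn. This holds even if only Bob must output a model.
\end{theorem}

In the hard instance the two datasets nearly cancel. What remains is a few planted coordinates and weak noise everywhere else. A short transcript cannot gain much by fitting the noise, so it must locate planted coordinates. The noise is still strong enough to make that expensive. The full proof is in Appendix~\ref{app:lower}, together with the proof of the next statement.

\begin{proposition}\label{prop:necessary}
For the classes of Theorem~\ref{thm:lower}, deterministic protocols require $\Omega(k/\eps)$ bits. For each problem there is also a class of size $O(1/\eps)$ for which randomized protocols with outputs in $\Hc$ require $\Omega(1/\eps)$ bits.
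\end{proposition}

\section{Conclusion and Future Work}

We have shown that two-party agnostic density estimation, and regression with public features, have communication complexity $\tilde\Theta(\log|\Hc|/\sqrt\eps)$. The dependence on the accuracy is the square root of that in the sample complexity.

Our regression protocol uses the feature distribution to normalize the tests and to form Bob's forecast. We do not determine the complexity when the features are private as well. The protocols also use many rounds, and their sampling step is not computationally efficient. It would be interesting to know whether either drawback is necessary.

\appendix

\section{A concentration bound used in Theorem~\ref{thm:general}}

\begin{lemma}\label{lem:pinelis}
Let $V$ be a sum of $\ell$ martingale differences in Euclidean space, each of norm at most $a$. Then $\E\exp\bigl(\|V\|^2/(4\ell a^2)\bigr)\le3$.
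\end{lemma}

\begin{proof}
Let $Y=\|V\|^2/(2\ell a^2)$. Pinelis's inequality~\cite[Theorem 3.5]{Pin94} states that $\Pb(Y\ge x)\le2e^{-x}$ for $x\ge0$. Hence $\E e^{Y/2}=1+\int_0^\infty\frac12e^{x/2}\,\Pb(Y>x)\,dx\le3$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{A common family of instances}

Fix integers $N$ and $m$. Let $v\in[-1,1]^N$ have entries that are multiples of $1/m$. The \emph{sample with bias $v$} contains $m(1+v_i)$ copies of $(i,1)$ and $m(1-v_i)$ copies of $(i,0)$ for each $i\in[N]$. In density estimation these pairs are the points of $\X=[N]\times\{0,1\}$. In regression, $i$ is the feature and the bit is the label, so $w$ is uniform. If each party holds such a sample, the pooled bias $z$ is the average of their two biases.

The \emph{model with bias} $g\in[-1,1]^N$ is $f(i)=(1+g_i)/2$ in regression. In density estimation it is $Q(i,1)=(1+g_i)/(2N)$ and $Q(i,0)=(1-g_i)/(2N)$. We may assume that every output has this form, since making the marginal of $Q$ on $[N]$ uniform does not increase its loss.

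Let $\adv_z(g)$ be the loss of the model with bias $0$ minus the loss of the model with bias $g$. Put $\kappa=1$ for density estimation and $\kappa=\frac12$ for regression.

\begin{lemma}\label{lem:adv}
If $\|z\|_\infty\le\frac12$, then $\adv_z(g)\le\frac\kappa N\sum_i(z_ig_i-g_i^2/4)$. If $z_i=\frac12$ for all $i$ in a set $U$, then $\adv_z(\frac12\mathbf 1_U)\ge\kappa|U|/(8N)$.
\end{lemma}

\begin{proof}
In regression, coordinate $i$ contributes $(2z_ig_i-g_i^2)/(4N)$, which gives both claims. In density estimation we may assume $|g_i|<1$ and write $g_i=\tanh t$. The contribution is then $(z_it-\ln\cosh t)/N$. Now
\[
|t-g_i|=\int_0^{|t|}\tanh^2\le\int_0^{|t|}\tanh=\ln\cosh t,
\qquad
\ln\cosh t=-\tfrac12\ln(1-g_i^2)\ge\tfrac12g_i^2 .
\]
So $z_it-\ln\cosh t\le z_ig_i-\frac12\ln\cosh t\le z_ig_i-g_i^2/4$. For the second claim, $\frac34\ln\frac32+\frac14\ln\frac12\ge\frac18$.
\end{proof}

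We also use three facts from~\cite{BJKS04} about the Hellinger metric, given by $\hel^2(\mu,\mu')=\frac12\sum(\sqrt\mu-\sqrt{\mu'})^2$. Information is measured in bits.
\begin{enumerate}[label=(H\arabic*)]
\item Total variation distance is at most $\sqrt2\,\hel$.
\item If $\Pi$ has law $\mu_0$ or $\mu_1$ according to a uniform bit $B$, then $I(B;\Pi)\ge\hel^2(\mu_0,\mu_1)$.
\item If $\Pi_{x,y}$ is the law of the transcript of a private-coin protocol on input $(x,y)$, then $\hel^2(\Pi_{x,y},\Pi_{x',y})\le2\hel^2(\Pi_{x,y},\Pi_{x',y'})$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r=\lfloor1/(64\eps)\rfloor$ and $N=kr$, and let $m$ be an odd integer in $[r^{1/4},r^{1/4}+2]$. The class $\Hc$ consists of the models with bias $\frac12\mathbf 1_U$, where $|U|\le2k$. Thus $\ln|\Hc|\le2k\ln(er)$.

Draw pairs $(x_i,y_i)$ independently for $i\in[N]$. With probability $1/r$, coordinate $i$ is \emph{planted} and $(x_i,y_i)=(m,0)$. Otherwise $y_i$ is uniform on $\{0,2,\dots,m-1\}$ and $x_i=y_i+\xi_i$, where $\xi_i$ is an independent uniform sign. Alice receives the sample with bias $x/m$, and Bob the sample with bias $-y/m$. Let $U$ be the planted set. The pooled bias is $z_i=\frac12$ for $i\in U$ and $z_i=\xi_i/(2m)$ otherwise.

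Consider a protocol of cost $b$ that $\eps$-learns $\Hc$. By averaging, fix its coins so that it succeeds with probability at least $2/3$ on this distribution. We may assume $b+5\le km^2/64$, since otherwise $b=\Omega(k\sqrt r)$ already.

\emph{Step 1: the output locates planted coordinates.}
By Chebyshev's inequality, $k/2\le|U|\le2k$ with probability at least $0.99$. Given $y$ and $U$, the signs $\xi_i$ for $i\notin U$ are uniform, and Bob's output $g$ is one of at most $2^b$ fixed vectors. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
\[
\sum_{i\notin U}z_ig_i\le\frac{\|g\|_2\sqrt{2(b+5)}}{2m}\le\frac{\|g\|_2^2}8+\frac{b+5}{m^2}\le\frac{\|g\|_2^2}8+\frac k{64}.
\]
Suppose both events hold and the protocol succeeds. This has probability at least $0.64$. Since $\eps\le\kappa|U|/(16N)$, Lemma~\ref{lem:adv} gives $\sum_i(z_ig_i-g_i^2/4)\ge|U|/16$. Therefore
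\[
\frac12\sum_{i\in U}g_i-\frac{\|g\|_2^2}8\ge\frac{|U|}{32}.
\]
It follows that $\|g\|_2^2\le4|U|\le8k$ and $\sum_{i\in U}g_i\ge|U|/16$. So the set $\hat U=\{i:g_i\ge1/32\}$ satisfies $|\hat U|\le2^{13}k$ and $|\hat U\cap U|\ge|U|/32\ge k/64$.

Redefine $\hat U$ to be empty whenever it has more than $2^{13}k$ elements, and let Bob append it to the transcript. The extended transcript $\Pi$ has at most $b'=b+O(k\log r)$ bits, and
\begin{equation}\label{eq:hits}
\E|\hat U\cap U|\ge k/100 .
\end{equation}

\emph{Step 2: locating them is expensive.}
Let $D_i=\star$ if $i$ is planted. Otherwise let $D_i$ be $(\text{Alice},x_i)$ or $(\text{Bob},y_i)$, according to an independent fair coin. The pairs $(x_i,y_i)$ are independent given $D=(D_1,\dots,D_N)$. So the numbers $I_i=I(x_i,y_i;\Pi\mid D)$ satisfy $\sum_iI_i\le I(x,y;\Pi\mid D)\le b'$.

Fix $i$ and a value of $D_{-i}$. Conditionally on this value, $x_{-i}$ and $y_{-i}$ are independent, so they act as private coins. Let $\Pi_e$ be the resulting law of the transcript when $(x_i,y_i)=e$. List the $m+1$ unplanted values of the pair as
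\[
e_0=(-1,0),\quad e_1=(1,0),\quad e_2=(1,2),\quad\dots,\quad e_m=(m,m-1).
\]
Consecutive values $e_{j-1},e_j$ share one entry. The variable $D_i$ names that entry with probability $(1-1/r)/(m+1)\ge1/(4m)$, and in that case $(x_i,y_i)$ is uniform on $\{e_{j-1},e_j\}$. Put $\sigma=\sum_{j=1}^m\hel(\Pi_{e_{j-1}},\Pi_{e_j})$, a function of $D_{-i}$. By (H2) and Cauchy--Schwarz,
\[
I_i\ge\frac1{4m}\,\E\sum_{j=1}^m\hel^2(\Pi_{e_{j-1}},\Pi_{e_j})\ge\frac{(\E\sigma)^2}{4m^2}.
\]
By (H3), $\hel(\Pi_{e_0},\Pi_{(m,0)})\le\sqrt2\,\hel(\Pi_{e_0},\Pi_{e_m})\le\sqrt2\,\sigma$. The triangle inequality and (H1) then show that $\Pi_{(m,0)}$ is within total variation distance $\sqrt2(1+\sqrt2)\sigma\le4\sigma$ of every $\Pi_{e_j}$. The transcript determines $\hat U$, so averaging over $D_{-i}$ gives
\[
\Pb(i\in\hat U\mid i\in U)\le\Pb(i\in\hat U\mid i\notin U)+8m\sqrt{I_i}\le2\,\Pb(i\in\hat U)+8m\sqrt{I_i}.
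\]
Multiply by $1/r$ and sum over $i$. Using \eqref{eq:hits} and $\sum_i\sqrt{I_i}\le\sqrt{Nb'}$, we obtain
\[
\frac k{100}\le\frac{2^{14}k}r+8m\sqrt{\frac{kb'}r}.
\]
For large $r$ this gives $b'=\Omega(kr/m^2)=\Omega(k\sqrt r)$. Hence $b=b'-O(k\log r)=\Omega(k/\sqrt\eps)$. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

\emph{Deterministic protocols.}
Keep $r$, $N$ and $\Hc$ as above, and take $m=1$. By the Gilbert--Varshamov bound there is a binary code of length $\lfloor N/2\rfloor$ and distance $k$ with $2^{\Omega(N)}$ words. Replace each $0$ by $01$ and each $1$ by $10$, padding with a zero if $N$ is odd. For distinct words $v,v'$ of the new code, at least $k$ coordinates have $v_i=1$ and $v'_i=0$.

On input $(v,v')$, give Alice the bias $v$ and Bob the bias $-v'$. Suppose $v\ne v'$, and that $(v,v)$ and $(v',v')$ produce the same transcript. Then so do $(v,v')$ and $(v',v)$. Let $g$ be the common output on $(v,v)$. Alice outputs $g$ on $(v,v')$, and Bob outputs $g$ on $(v',v)$. These two inputs have pooled biases $z=(v-v')/2$ and $-z$. Since $\kappa k/(8N)>\eps$, correctness and the second part of Lemma~\ref{lem:adv} force $\adv_z(g)>0$ and $\adv_{-z}(g)>0$. The first part of that lemma shows that their sum is at most $0$, a contradiction. So there are $2^{\Omega(N)}$ distinct transcripts, and the cost is $\Omega(k/\eps)$.

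\emph{Proper protocols.}
Take $N=r$ and $m=1$, and let $\Hc$ consist of the models with bias $\frac12\mathbf 1_{\{i\}}$ for $i\in[r]$. Give the parties biases $v,v'\in\{0,1\}^r$, so that $z=(v+v')/2$. For either loss, the advantage of model $i$ is a fixed affine function of $z_i$ with slope at least $1/(4r)$. As $\eps<1/(8r)$, a successful proper protocol returns an index with $v_i=v'_i=1$ whenever one exists. Two more bits then decide set disjointness on $[r]$, which requires $\Omega(r)$ bits~\cite{Raz92}. \qed

\end{document}
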